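\documentclass[11pt,oneside,reqno]{article}

\usepackage[a4paper,width=16cm,height=24cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\emm}{\mathfrak{m}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\CRP}{\mathrm{CRP}}
\newcommand{\ICRP}{\mathrm{ICRP}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\frag}{\mathrm{FRAG}^{(\emm)}_{\beta\to\alpha,\theta}}
\newcommand{\coag}{\mathrm{COAG}^{(\emm)}_{\alpha\to\beta,\theta}}
\newcommand{\ifrag}{\mathrm{IFRAG}^{(\emm)}_{\beta\to\alpha,\theta}}
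\newcommand{\icoag}{\mathrm{ICOAG}^{(\emm)}_{\alpha\to\beta,\theta}}
\newcommand{\inter}{\mathrm{INTER}}
\newcommand{\partit}{\mathrm{PART}}
\newcommand{\compos}{\mathrm{COMP}}
\newcommand{\new}{\mathrm{new}}

\begin{document}

\title{\bf\large A SHORT PROOF OF THE COMBINED PITMAN/DGM FRAGMENTATION--COAGULATION DUALITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the fragmentation--coagulation duality of James, Lee and Ross, which links Chinese restaurant partitions with parameters $(\beta,\theta)$ and $(\alpha,\theta+\emm)$. Both partitions are built in one restaurant whose tables are grouped into rooms. If each customer chooses a room first, the seating rule is the fragmentation, and if each chooses a table first, it is the coagulation. The argument gives the joint law of the two partitions over the whole parameter range, using only exchangeability of the Chinese restaurant process and P\'olya's urn. The dualities of Pitman and of Dong, Goldschmidt and Martin for partitions of a finite set come out as special cases.
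\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is a pair of random partitions of the same set, one finer than the other. Such pairs arise whenever data are classified at two resolutions. For example, six messages might be grouped as $\{1,4\},\{2\},\{3,6\},\{5\}$ by sender, and as $\{1,2,4\},\{3,5,6\}$ by the sender's department. A model for the pair can start from the coarse partition and \emph{fragment} its blocks, or start from the fine partition and \emph{coagulate} its blocks. A \emph{duality} says that two such recipes give the same joint law.

\citet[Theorem~2.8]{JLR} found a duality in which both partitions come from the Chinese Restaurant Process (CRP). The coarse one has parameters $(\beta,\theta)$ and the fine one has parameters $(\alpha,\theta+\emm)$, where $\beta\leq\alpha$ and $\emm$ is a non-negative integer. This result underlies their hierarchical models for network and interaction data. It combines the duality of \citet{Pitman1999}, which changes the first parameter, with that of \citet{DGM}, which changes the second; the operations are accordingly called PDGM fragmentation and coagulation.

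Our aims are to 1) describe one seating rule that generates both partitions, and 2) obtain the duality by adding up the weights of this rule in two ways. The proof takes about a page. It involves only finite partitions and does not assume either of the earlier dualities.

The remainder of the introduction reviews earlier proofs and defines the restaurant. Section~\ref{sec:results} states the duality, first for partitions and then for interaction sets, and Section~\ref{sec:proofs} contains the proofs.

\subsection{Related work}

The proof in \citet[Section~6.2]{JLR} passes to Poisson--Dirichlet masses and treats the two operations separately. For fragmentation, it iterates the theorem of \citet{DGM} and composes the outcome with Pitman's. For coagulation, it uses the subordinator representation of \citet[Proposition~21]{PitmanYor}, the decomposition of \citet[Corollary~20]{Pitman1996}, and Pitman's duality again. Each half identifies the law of the output of one operation, whereas the argument below identifies the law of the pair directly. Related identities for exchangeable bridges are in \citet{James2009,James2010}, and \citet{James2025} extends Pitman's duality in a different direction, using general subordinators.

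Closest to our argument is the second proof in \citet[Sections~5 and~6]{DGM}, which concerns the case $\alpha=\beta$. There a random recursive tree is grown, deleting its earliest vertices raises $\theta$, and P\'olya's urn records where the resulting subtrees were attached. We borrow these ideas, and our hosts play the part of the deleted vertices.

The case $\emm=0$ is \citet[Theorem~12]{Pitman1999}. It amounts to an identity between products of partition probabilities; see also the elementary treatment of \citet{GasthausTeh}. For $\emm=0$, seating customers in two levels is also a known device. It appears in the spinal decomposition of \citet{CFW} and in the nested restaurants of \citet{ShiWinkel}. What we add is a single rule covering all $\alpha$, $\beta$ and $\emm$, from which both PDGM operations can be read off with no iteration or composition.

\subsection{Restaurant definition, motivation, and connections}

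We write $[n]=\{1,\ldots,n\}$. For a partition $\pi$, we write $|\pi|$ for its number of blocks and $\pi|_A$ for its restriction to $A$. Blocks are listed by least element.

\begin{definition}[CRP partition]\label{def:crp}
Let $0\leq\alpha<1$ and $\theta\geq-\alpha$, or $\alpha=1$ and $\theta>-1$. The elements of a finite set, or of $\IN$, arrive in order, and the first one starts a block. When $r\geq1$ elements have formed $k$ blocks, the next joins block $A$ with probability $(|A|-\alpha)/(r+\theta)$, and starts a new block with probability $(\theta+k\alpha)/(r+\theta)$. The resulting law is denoted $\CRP(\alpha,\theta)$, or $\CRP_n(\alpha,\theta)$ if the set is $[n]$.
\end{definition}

From now on we fix
\begin{equation}\label{eq:range}
0\leq\beta\leq\alpha<1,\qquad \theta\geq-\beta,\qquad \emm\in\{0,1,2,\ldots\}.
\end{equation}
Our restaurant has customers $1,2,\ldots$ and a separate ordered set $H$ of $\emm$ \emph{hosts}. Hosts stand in rooms but do not sit at tables. A \emph{plan} for $r$ customers is a pair $(\rho,\tau)$, where $\rho$ partitions $H\cup[r]$ into \emph{rooms}, $\tau$ partitions $[r]$ into \emph{tables}, and each table lies inside one room. If room $R$ holds $h_R$ hosts and $t_R$ tables, set
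\begin{equation}\label{eq:weights}
w_R:=h_R-\beta+\alpha t_R,\qquad\text{and let}\qquad w_{\new}:=\theta+\beta|\rho|.
\end{equation}

\begin{definition}[Restaurant with rooms]\label{def:rooms}
The hosts are first divided into rooms according to $\CRP(\beta,\theta)$. If $\emm=0$, customer $1$ opens the first room and table. Whenever $r+\emm\geq1$, given the current plan, customer $r+1$
\begin{itemize}[nosep]
\item joins table $T$ with weight $|T|-\alpha$,
\item opens a table in room $R$ with weight $w_R$,
\item opens a table in a new room with weight $w_{\new}$,
\end{itemize}
where the probability of each choice is its weight divided by $r+\emm+\theta$.
\end{definition}

The weights are non-negative by \eqref{eq:range}, since there is at least one room and each room holds a host or a table. They are chosen so that $\alpha$ cancels when we add over a room, and $\beta$ cancels when we add over all ways of opening a table:
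\begin{align}
w_R+\sum_{T\subseteq R}\bigl(|T|-\alpha\bigr)&=|R|-\beta, \label{eq:roomsum}\\
w_{\new}+\sum_{R\in\rho}w_R&=\theta+\emm+\alpha|\tau|. \label{eq:tablesum}
\end{align}
Here $|R|$ counts both hosts and customers. Either identity shows that the total weight is $r+\emm+\theta>0$, so the rule is well defined. These two sums drive the whole proof.

\begin{remark}
When $\alpha=\beta$, the restaurant can be read from the recursive tree of \citet{DGM}, whose root is vertex $0$. The hosts are vertices $1,\ldots,\emm$, the rooms are the components left after deleting the root, and the tables are the components left after also deleting the hosts. We do not use this connection.
\end{remark}

\section{Partitions and interaction data}\label{sec:results}

\subsection{Fragmentation and coagulation for partitions}

The following operations are those of \citet[Definition~2.6]{JLR}.

\begin{definition}[PDGM operations]\label{def:ops}
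Let $\pi=\{A_1,\ldots,A_k\}$ be a partition of $[n]$.

\smallskip\noindent\emph{(Fragmentation)}
Draw $J_1,\ldots,J_\emm\in\{0,1,\ldots,k\}$ in turn. With $N_j(\ell):=|\{i\leq\ell:J_i=j\}|$, let
\begin{equation}\label{eq:J}
\IP(J_\ell=j\mid J_1,\ldots,J_{\ell-1})=\frac{|A_j|+N_j(\ell-1)-\beta}{n+\theta+\ell-1},\qquad j=1,\ldots,k,
\end{equation}
and let $J_\ell=0$ with the remaining probability, which is $(\theta+k\beta+N_0(\ell-1))/(n+\theta+\ell-1)$. Given these draws, split each $A_j$ by restricting to it an independent $\CRP(\alpha,N_j(\emm)-\beta)$ partition of $\IN$. The result is $\frag(\pi)$.

\smallskip\noindent\emph{(Coagulation)}
Draw $\{C_1,\ldots,C_K\}\sim\CRP_\emm(\beta,\theta)$, and put
\[
a_0:=\theta+K\beta,\qquad a_j:=|C_j|-\beta,\quad j=1,\ldots,K.
\]
Given this partition, draw independently
\[
S=(S_0,\ldots,S_K)\sim\Dir(a_0/\alpha,\ldots,a_K/\alpha)
\qquad\text{and}\qquad
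B\sim\CRP(\beta/\alpha,a_0/\alpha),
\]
where $B$ is a partition of $\IN$. Given all of these, give the blocks $A_i$ i.i.d.\ labels $M_i$, equal to $j$ with probability $S_j$. For each $j\geq1$, merge all blocks with label $j$. Merge two blocks with label $0$ when their indices lie in the same block of $B$. The result is $\coag(\pi)$.
\end{definition}

\begin{remark}[Boundary parameters]\label{rem:boundary}
Degenerate cases of the coagulation have their usual meaning. If $\emm=0$, then $K=0$ and $S_0=1$. If $\emm\geq1$ and $a_0=0$, then $S_0=0$. If $\alpha=\beta=0$, we use the limit as $\alpha\downarrow0$, in which $B$ consists of singletons and, for $\emm\geq1$, $S_j=a_j/(\theta+\emm)$; for $\emm=1$ this is the convention of \citet{DGM}. Finally, if $\emm=0$ and $\theta=-\alpha$, the partition to be coagulated below has just one block, so $B$ is not needed.
\end{remark}

We can now state the duality of \citet[Theorem~2.8]{JLR}.

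\begin{theorem}\label{thm:dual}
Assume \eqref{eq:range} and let $n\geq1$. For random partitions $\Pi$ and $\Pi'$ of $[n]$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Pi\sim\CRP_n(\beta,\theta)$ and, given $\Pi$, the partition $\Pi'$ is distributed as $\frag(\Pi)$;
\item $\Pi'\sim\CRP_n(\alpha,\theta+\emm)$ and, given $\Pi'$, the partition $\Pi$ is distributed as $\coag(\Pi')$.
\end{enumerate}
The common law of $(\Pi,\Pi')$ is that of $(\rho|_{[n]},\tau)$, where $(\rho,\tau)$ is the plan of the restaurant with rooms after $n$ customers.
\end{theorem}

Taking $\emm=0$ gives Pitman's duality, and taking $\emm=1$ and $\alpha=\beta$ gives the version of the duality of \citet{DGM} for partitions of $[n]$. In outline, \eqref{eq:roomsum} lets us choose all the rooms before the tables, which gives (i), and \eqref{eq:tablesum} lets us choose all the tables before the rooms, which gives (ii). The details are in Section~\ref{sec:mainproof}.

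\subsection{Interaction sets via partitions}

For completeness, we also derive the form of the duality that is used for modelling. An \emph{interaction} is a finite sequence of labels, and an \emph{interaction set} is a finite multiset of interactions.

Given positive integers $L=(L_1,\ldots,L_N)$ with sum $n$ and a partition $\pi$ of $[n]$, form the interaction set $\inter(\pi,L)$ as follows. Give the blocks of $\pi$ fresh i.i.d.\ uniform labels from $(0,1)$, write down the labels of $1,\ldots,n$, cut this sequence into consecutive pieces of lengths $L_1,\ldots,L_N$, and forget the order of the pieces. In the other direction, list the members of an interaction set $\cI$ in uniformly random order and concatenate them. Let $\compos(\cI)$ be the list of their lengths, and let $\partit(\cI)$ be the partition of positions according to equality of labels. Define
\begin{align*}
\ifrag(\cI)&:=\inter\bigl(\frag(\partit(\cI)),\compos(\cI)\bigr),\\
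\icoag(\cI)&:=\inter\bigl(\coag(\partit(\cI)),\compos(\cI)\bigr).
\end{align*}

Now let $N\in\IN$ be random, and let $L_1,L_2,\ldots$ be i.i.d.\ with law $p$ on $\IN$, independent of $N$. Then $\ICRP_N(\alpha,\theta;p)$ denotes the law of $\inter(\Pi,L)$ when, given $L=(L_1,\ldots,L_N)$, we have $\Pi\sim\CRP_{L_1+\cdots+L_N}(\alpha,\theta)$. The next result is \citet[Theorem~2.10]{JLR}.

\begin{corollary}\label{cor:inter}
Assume \eqref{eq:range}. For random interaction sets $\cI$ and $\cI'$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\cI\sim\ICRP_N(\beta,\theta;p)$ and, given $\cI$, the set $\cI'$ is distributed as $\ifrag(\cI)$;
\item $\cI'\sim\ICRP_N(\alpha,\theta+\emm;p)$ and, given $\cI'$, the set $\cI$ is distributed as $\icoag(\cI')$.
\end{enumerate}
\end{corollary}

\section{Background and proofs}\label{sec:proofs}

\subsection{Exchangeability and P\'olya's urn}

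We use two textbook facts; see, e.g., \citet[Chapters~2 and~3]{Pitman2006}.

\emph{Exchangeability.} Multiplying the probabilities in Definition~\ref{def:crp} shows that $\CRP(\alpha,\theta)$ gives a partition $\{A_1,\ldots,A_k\}$ of an $r$-element set the probability
\[
\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{\prod_{i=1}^{r-1}(\theta+i)}\,\prod_{j=1}^k\prod_{i=1}^{|A_j|-1}(i-\alpha).
\]
This depends only on the block sizes, so the order of arrival does not affect the law. Letting a given finite subset arrive first, we see that the restriction to that subset is again $\CRP(\alpha,\theta)$.

\emph{P\'olya's urn.} Let $S\sim\Dir(b_0,\ldots,b_K)$, and let $M_1,M_2,\ldots$ be conditionally i.i.d.\ with law $S$. If $u_j$ of $M_1,\ldots,M_i$ equal $j$, then Bayes' formula gives the posterior law $\Dir(b_0+u_0,\ldots,b_K+u_K)$ for $S$. Taking its mean,
\begin{equation}\label{eq:urn}
\IP(M_{i+1}=j\mid M_1,\ldots,M_i)=\frac{b_j+u_j}{b_0+\cdots+b_K+i}.
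\end{equation}

\subsection{Proof of Theorem~\ref{thm:dual}}\label{sec:mainproof}

\begin{proof}
Each of (i) and (ii) determines the law of the pair, so it is enough to show that $(\Pi,\Pi'):=(\rho|_{[n]},\tau)$ satisfies both.

A plan determines the choices that produced it, so its probability is the product of their probabilities. Suppose we split each choice into two stages, with the first-stage probabilities depending only on earlier first stages. Collecting factors then shows that we may carry out all the first stages before any second stage. We do this in two ways. In one-step probabilities, all counts and weights refer to the current plan.

\medskip\noindent\textbf{Rooms first.}
By \eqref{eq:roomsum}, customer $r+1$ enters room $R$, or a new room, with respective probabilities
\[
\frac{|R|-\beta}{r+\emm+\theta}\qquad\text{and}\qquad\frac{\theta+\beta|\rho|}{r+\emm+\theta}.
\]
These do not involve the tables, and they continue the rule used for the hosts. So $\rho$ is a $\CRP(\beta,\theta)$ partition of $H\cup[n]$. The first customer in a room opens a table. One who finds $s\geq1$ customers in room $R$ joins its table $T$, or opens a table, with respective probabilities
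\[
\frac{|T|-\alpha}{s+h_R-\beta}\qquad\text{and}\qquad\frac{h_R-\beta+\alpha t_R}{s+h_R-\beta}.
\]
Since $h_R$ never changes, given $\rho$ the customers of each room $R$ are split into tables by an independent $\CRP(\alpha,h_R-\beta)$.

By exchangeability, we may generate $\rho$ with the hosts arriving last. Then $\Pi=\{A_1,\ldots,A_k\}$ has law $\CRP_n(\beta,\theta)$. Put $J_\ell=j$ if the $\ell$th host joins the room containing $A_j$, and $J_\ell=0$ if that host's room has no customers. The CRP rule for this host is exactly \eqref{eq:J}, and the room containing $A_j$ ends up with $h_R=N_j(\emm)$. This proves (i).

\medskip\noindent\textbf{Tables first.}
By \eqref{eq:tablesum}, customer $r+1$ joins table $T$, or opens a table somewhere, with respective probabilities
\[
\frac{|T|-\alpha}{r+\theta+\emm}\qquad\text{and}\qquad\frac{\theta+\emm+\alpha|\tau|}{r+\theta+\emm}.
\]
These do not involve the rooms. So $\Pi'\sim\CRP_n(\alpha,\theta+\emm)$, independently of the partition $\{C_1,\ldots,C_K\}\sim\CRP_\emm(\beta,\theta)$ of the hosts. Given both, the tables are assigned to rooms in order of least element: after $i$ tables, the next goes to room $R$, or to a new room, with respective probabilities
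\begin{equation}\label{eq:assign}
\frac{w_R}{\theta+\emm+\alpha i}\qquad\text{and}\qquad\frac{w_{\new}}{\theta+\emm+\alpha i}.
\end{equation}

It remains to check that $\coag$ follows the same rule. Regard the blocks with label $j\geq1$ as the tables in the room of $C_j$, and each merged group of blocks with label $0$ as a room without hosts. Reveal the labels and rooms one block at a time. Since $a_0+\cdots+a_K=\theta+\emm$, formula \eqref{eq:urn} shows that if $u_j$ of the first $i$ blocks have label $j$, then the next has label $j$ with probability
\begin{equation}\label{eq:label}
\frac{a_j+\alpha u_j}{\theta+\emm+\alpha i}.
\end{equation}
For $j\geq1$ the numerator is $w_R$ for the room of $C_j$, as required. A first block with label $0$ opens a new room, and then the numerator is $a_0=w_{\new}$, as required. Otherwise, suppose that $u_0\geq1$ earlier blocks with label $0$ occupy $d$ rooms, so that there are $K+d$ rooms in all. Given the labels, $B$ restricted to the indices with label $0$ is $\CRP(\beta/\alpha,a_0/\alpha)$, by exchangeability. So a further block with label $0$ joins the hostless room $R$, or a new room, with respective probabilities
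\begin{equation}\label{eq:zero}
\frac{\alpha t_R-\beta}{a_0+\alpha u_0}=\frac{w_R}{a_0+\alpha u_0}
\qquad\text{and}\qquad
\frac{a_0+\beta d}{a_0+\alpha u_0}=\frac{w_{\new}}{a_0+\alpha u_0}.
\end{equation}
Multiplying by \eqref{eq:label} with $j=0$ gives \eqref{eq:assign}. This proves (ii).

The boundary cases of Remark~\ref{rem:boundary} are included. Formulas \eqref{eq:label} and \eqref{eq:zero} hold as written when $\alpha=0$. When $\emm=0$, the first table opens the first room in both schemes, so the formulas are needed only for $i\geq1$. Every other denominator is a positive multiple of the probability of a choice that has just been made, or is at least $1-\beta$, and so does not vanish.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:inter}}

\begin{proof}
Given $L=(L_1,\ldots,L_N)$, let $(\Pi,\Pi')$ have the law in Theorem~\ref{thm:dual} with $n=L_1+\cdots+L_N$. Put $\cI=\inter(\Pi,L)$ and $\cI'=\inter(\Pi',L)$, with independent labels. These have the marginal laws in (i) and (ii).

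The lengths are i.i.d.\ and the sequence of labels is exchangeable, so given $N$, the list of pieces forming $\cI$ is exchangeable. Given $\cI$, this list is therefore in uniformly random order; that is, $(\Pi,L)$ has the conditional law of $(\partit(\cI),\compos(\cI))$. By Theorem~\ref{thm:dual}, given $(\cI,\Pi,L)$ the partition $\Pi'$ is distributed as $\frag(\Pi)$. Hence $(\cI,\cI')$ satisfies (i). Exchanging the roles of the two partitions shows that it satisfies (ii). Each statement determines the joint law, so they are equivalent.
\end{proof}

\end{document}
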